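# Non-crossing of geometric quantile curves for Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric quantiles in the diagonal direction assign to a field observed at $p$ locations one curve for each level $\tau\in(0,1)$. We ask when these curves are ordered at every location. We prove that they never cross if the field is Gaussian with constant variance and nonnegative correlations. This holds for all $p$ and all levels, with no condition on the strength of the dependence. For unequal variances, the same is true in the direction of the vector of standard deviations. None of the three hypotheses can be dropped. In particular, diagonal curves can cross for a Gaussian field whose covariances all equal $1+O((\log p)^2/\sqrt p)$. We also prove non-crossing for diagonally dominant attractive Markov fields with arbitrary variances.

**Key words and phrases:** Gaussian processes, multivariate quantiles, quantile crossing, spatial quantiles, stochastic ordering.

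**MSC2020 subject classifications:** Primary 62H05, 60G15; secondary 62G08, 60E15.

## 1 Introduction

When a response is recorded at many locations, its distribution is often summarized by a stack of quantile curves, with the region between two of them read as a band. This reading requires a curve of higher level to lie above a curve of lower level everywhere. For a scalar response the population quantiles are ordered by definition. Crossing is then a defect of estimation, which can be removed by constraints (Takeuchi et al., 2006) or by rearrangement (Chernozhukov et al., 2010). For a vector response, even the population curves need not be ordered.

We study the geometric quantiles of Chaudhuri (1996), which were extended to functional data by Chakraborty and Chaudhuri (2014) and Chowdhury and Chaudhuri (2019). Deb, Neves and Roy (2024) use them for spatio-temporal regression, indexing the curves by $(2\tau-1)\mathbf 1_p/\sqrt p$. In their Section 3.3 they argue for non-crossing by increasing one coordinate of the index. That argument reflects the monotonicity of the gradient of a convex function. Along the diagonal, however, all coordinates of the index move together, and this monotonicity orders only the spatial averages of the curves. The question we ask is for which fields the curves themselves are ordered.

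Earlier work does not settle this. Girard and Stupfler (2017), Hallin and Konen (2024) and Singha et al. (2026) describe the direction, magnitude and contours of extreme geometric quantiles, but do not compare two given levels location by location. Belloni and Winkler (2011) study monotonicity for a different notion of quantile, built from a partial order. The usual route to coordinatewise monotonicity is submodularity (Topkis, 1978), which Ghoshal and Chatterjee (2026) use to prove non-crossing for penalized quantile regression. The Euclidean norm is not submodular, since its mixed partial derivatives take both signs.

In this paper we show that the general non-crossing claim is false, even with Gaussian errors, but that it is true for the standard stationary models of geostatistics. We know of no earlier non-crossing theorem for this class. The proof represents the velocity of the quantile curve through a single auxiliary random variable. The underlying integral is classical, and a close relative gives the eigenvalues of the spatial sign covariance matrix in Dürre et al. (2016). The main work is to bound the velocity uniformly over the level and the spectrum.

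Section 2 sets out the framework and Section 3 develops the representation. The main results are stated in Section 4, and their statistical consequences in Section 5. All proofs are deferred to Section 6.

## 2 Framework for geometric quantile curves

Let $Y$ take values in $\mathbb R^p$, $p\ge2$, with one coordinate per location. For $\|u\|<1$, its geometric quantile is
$$Q(u)=\arg\min_q\ \mathbb E\big[\|Y-q\|+\langle u,Y-q\rangle\big].$$
Every law considered here is a nondegenerate Gaussian or a mixture of two of them. In this case $Q$ is the inverse of the smooth map
$$F(x)=\mathbb E\,\frac{x-Y}{\|x-Y\|}$$
(Chaudhuri, 1996; Koltchinskii, 1997), whose Jacobian $H(x)$ is positive definite. Given a unit vector $v$, put
$$q(\alpha)=Q(\alpha v),\qquad \alpha=2\tau-1\in(-1,1),\qquad\text{so that}\quad q'(\alpha)=H(q(\alpha))^{-1}v .\tag{2.1}$$
We call the curves *non-crossing in direction $v$* if every coordinate $q_k$ is strictly increasing. The *diagonal* direction is $v=\mathbf 1_p/\sqrt p$.

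For $Y\sim\mathcal N_p(\mu,\Sigma)$, let $\sigma$ be the vector of standard deviations. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_j=(e_j(k))_{k\le p}$. By location and scale equivariance, and a choice of signs, we may assume
$$\mu=0,\qquad \textstyle\sum_j\lambda_j=1,\qquad c_j:=\langle v,e_j\rangle\ge0.\tag{2.2}$$
We write $\varepsilon=1-\lambda_1$. Since $q$ is odd, it suffices to study $\alpha\in(0,1)$. Inequalities between vectors or matrices are meant entrywise.

We use one fact on matrices (Berman and Plemmons, 1994, Chapter 6): a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

## 3 Spectral description of the quantile curves

### 3.1 An auxiliary distribution

For $t>0$ put $B_{[\lambda]}(t)=\lambda t/(1+\lambda t)$ and $B_j=B_{[\lambda_j]}$. Given $\zeta\in[0,\infty)^p$, let $E$ denote expectation when $t$ has density proportional to
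$$t^{-1/2}\prod_{j}(1+\lambda_jt)^{-1/2}\exp\Big\{-\frac12\sum_j\zeta_jB_j(t)\Big\}.\tag{3.1}$$
Let $E_j$ and $\mathrm{Cov}_j$ refer to this density reweighted by $1-B_j$. A superscript $0$ indicates that $\zeta=0$. Define
$$b_j=EB_j,\qquad g_j=1-b_j,\qquad \rho_j=b_j^0/g_j^0=\lambda_jE_j^0t .$$

**Lemma 3.1.** *Fix $\alpha\in(0,1)$ and take $\zeta_j=\langle q(\alpha),e_j\rangle^2/\lambda_j$. There are $s,\gamma>0$ and $r_j\in(0,1]$ such that, with $h=\sum_jr_j\zeta_jB_j$ and $m_j=r_j/g_j$,*
$$q'(\alpha)=s\sum_jm_jc_je_j,\qquad 1=\gamma+Eh,\qquad r_j=\gamma+E_jh.\tag{3.2}$$
*Moreover,*
$$m_j-1=\lambda_j\{E_jt-\mathrm{Cov}_j(t,h)\}=\frac{b_jg_j-\mathrm{Cov}(B_j,h)}{g_j^2}.\tag{3.3}$$

If all the multipliers $m_j$ were equal to one, the curve would move parallel to $v$. We therefore need to bound $m_j-1$.

### 3.2 Key inequalities

The first inequality controls the covariance in (3.3) without any estimate of a normalizing constant.

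**Lemma 3.2.** *Let $T>0$ have finite mean, and let $h=h(T)$ be a bounded, nonnegative, nondecreasing function of $T$. Put $E^\circ T=E[Te^{h/2}]/Ee^{h/2}$ and $\Delta=\mathrm{Cov}(T,h)-ET$. Then*
$$\Delta\le\max(0.7,\,Eh)\,E^\circ T .$$
*If $Eh\le0.3$, then $\Delta\le0.55\,E^\circ T$.*

The second concerns $\zeta=0$, which corresponds to the median. From now on,
$$\kappa=\min(\varepsilon,\tfrac12),\qquad \vartheta=\min(1,2g_1^0),\qquad \ell_j=\sqrt{\lambda_j/\kappa}.$$
The condition $\lambda_j\le\kappa$ holds for all $j$ if $\lambda_1\le1/2$, and exactly for $j\ge2$ otherwise.

**Lemma 3.3.** *We have $\sum_jb_j^0=1$, and $\rho_j\le\sqrt{\lambda_j/\varepsilon}$ for every $j$. If $\lambda_j\le\kappa$, then*
$$\rho_j\le\vartheta\ell_j\qquad\text{and}\qquad b_j^0\le0.7\,\vartheta\ell_j .$$

## 4 Non-crossing results

### 4.1 Assumptions

The main theorem uses two assumptions.

**(A1)** $Y\sim\mathcal N_p(\mu,\Sigma)$, with $\Sigma$ positive definite and $p\ge2$.

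**(A2)** The largest eigenvalue of $\Sigma$ has an eigenvector $e_1\ge0$.

By the Perron–Frobenius theorem, (A2) holds whenever all correlations are nonnegative. An alternative to (A2) is the following Markov condition, for a direction $v$ with positive entries.

**(B1)** The off-diagonal entries of $\Sigma^{-1}$ are nonpositive, and $\Sigma^{-1}v\ge0$.

### 4.2 Ordered curves

Lemmas 3.1–3.3 lead to bounds on the multipliers that hold in every direction and at every level.

**Proposition 1.** *Under (A1) and (2.2), the following hold for every unit vector $v$ and every $\alpha\in(0,1)$.*

- **(P1)** *$|m_j-1|<\sqrt{\lambda_j/\varepsilon}$ for all $j$.*
- **(P2)** *If $m_1<1$, then $|m_j-1|\le0.7\,\vartheta\ell_j$ whenever $\lambda_j\le\kappa$.*
- **(P3)** *If $m_1<1$, then $(1-m_1)^2\le1-\vartheta^2/2$.*

Our main result follows from these bounds.

**Theorem 4.1.** *Under (A1) and (A2), the geometric quantile curves are non-crossing in direction $\sigma/\|\sigma\|$. In particular, if $Y$ has constant variance and nonnegative correlations, then*
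$$\tau\longmapsto Q\big((2\tau-1)\mathbf 1_p/\sqrt p\,\big)$$
*is strictly increasing on $(0,1)$ at every location.*

The idea of the proof is as follows. Assumption (A2) forces $\sigma$ to have squared length at most $\varepsilon$ outside the first principal direction. If $m_1\ge1$, that direction helps at every location, and (P1) is just enough to control the others. If $m_1<1$, it works against the ordering. In that case (P2) and (P3) show that the loss it causes and the loss from the remaining directions cannot both be large.

For Markov fields the variances play no role.

**Theorem 4.2.** *Under (A1) and (B1), the geometric quantile curves are non-crossing in direction $v$.*

### 4.3 Crossing curves

Each hypothesis in the second sentence of Theorem 4.1 is needed.

**Theorem 4.3.** *In each of the following settings there is a law for which, in the diagonal direction, $q_k'(0)<0$ at some location $k$.*

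1. *$Y$ is Gaussian, $p$ is any sufficiently large odd number, and all entries of $\Sigma$ equal $1+O((\log p)^2/\sqrt p)$.*
2. *$Y$ is Gaussian with unit variances, and $p=3$.*
3. *$Y$ has standard normal marginals and positive correlations, $p=3$, and $Y$ is a mixture of two Gaussians, one of which has any prescribed weight $\xi\in(0,1/3)$.*

Since $\langle q'(0),v\rangle>0$, the curves just above level $1/2$ then lie below the median curve at one location and above it at another. Part 1 shows that constant variance cannot be relaxed by any margin independent of $p$. We do not claim that the order $(\log p)^2/\sqrt p$ is optimal.

## 5 Statistical implications

Theorem 4.1 covers the Matérn, powered exponential and spherical covariance models, with or without a nugget and with any mean function. The locations and range parameters are arbitrary, provided $\Sigma$ is nonsingular. The theorem also covers norms with quadrature weights $w_k>0$, by applying it to $(\sqrt{w_k}\,Y_k)_k$. Theorem 4.2 gives diagonal non-crossing for Brownian motion observed at any positive times, and for conditional autoregressions whose precision matrix is diagonally dominant with nonpositive off-diagonal entries.

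In the regression model of Deb et al. (2024) with Gaussian errors, the results apply conditionally on each value of the covariate. They concern the population curves. For fixed $p$ and a finite set of levels, any consistent estimator of ordered curves is ordered with probability tending to one. In the examples of Theorem 4.3, every consistent estimator crosses at suitable levels with probability tending to one, so forcing it to be ordered makes it inconsistent. For a heteroscedastic Gaussian field with nonnegative correlations, replacing $\mathbf 1_p$ by $\sigma$ restores the ordering.

## 6 Proofs

We repeatedly use Chebyshev's inequality that two nondecreasing functions of $t$ have nonnegative covariance. It yields the following comparison principle.

**(C)** If the ratio of one density to another is nonincreasing, then nondecreasing functions have smaller means under the first. This remains true after both are reweighted by the same function.

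Thus increasing $\zeta$ in (3.1) decreases such means, and in particular $b_j\le b_j^0$. When $\zeta=0$, increasing the function $\sum_jB_j$ has the same effect, because
$$t\,\frac{d}{dt}\log\prod_j(1+\lambda_jt)^{-1/2}=-\frac12\sum_jB_j .$$

We also integrate by parts. For bounded, continuously differentiable $f$ with $tf'$ bounded,
$$E[f\,(D-1)]=2E[tf'],\qquad D=\sum_jB_j+\sum_j\zeta_jB_j(1-B_j).\tag{6.1}$$
The boundary terms vanish because $p\ge2$.

**Proof of Lemma 3.1.** Work in the basis $(e_j)$ and write $x=q(\alpha)$. Insert the identity $1/R=\int_0^\infty(2\pi t)^{-1/2}e^{-tR^2/2}dt$, with $R=\|x-Y\|$, into the definition of $F$. Gaussian integration gives
$$F_j(x)=x_j\int_0^\infty(1-B_j)\,w_x\,dt,\qquad w_x(t)=(2\pi t)^{-1/2}\prod_k\frac{\exp\{-tx_k^2/(2+2\lambda_kt)\}}{\sqrt{1+\lambda_kt}} .$$
The function $w_x$ is proportional to (3.1). With $a=\int w_x\,dt$ we obtain
$$x_j=\frac{\alpha c_j}{ag_j}\ge0,\qquad H_{jk}=ag_j\mathbb 1\{j=k\}-a\,x_jx_k\,E[t(1-B_j)(1-B_k)].\tag{6.2}$$
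The off-diagonal entries of $H$ are nonpositive, so $x'=H^{-1}c\ge0$. Hence $\bar h=\sum_jx_jx_j'B_j/\lambda_j$ is nonnegative and nondecreasing.

Along the curve, $\partial_\alpha w_x=-\bar hw_x$. Differentiating the first formula in (6.2) therefore gives $x_j'=x_j(1/\alpha+E_j\bar h)$. Set
$$S=1/\alpha+E\bar h,\qquad \gamma=1/(\alpha S),\qquad h=\bar h/S,\qquad r_j=\gamma+E_jh .$$
Then $1=\gamma+Eh$, and $r_j\le1$ by (C). Also $x_j'=Sr_jx_j$, which gives both $h=\sum_jr_j\zeta_jB_j$ and (3.2), with $s=S\alpha/a$.

Finally, (3.3) follows from $1/g_j=1+\lambda_jE_jt$ and
$$1-r_j=Eh-E_jh=\mathrm{Cov}(B_j,h)/g_j=g_j\lambda_j\mathrm{Cov}_j(t,h).\qquad\square$$

**Proof of Lemma 3.2.** Fix $\omega\ge Eh$. Adding a constant to $h$ changes neither $\Delta$ nor $E^\circ T$, so assume $Eh=\omega$. Then
$$\Delta=\int_0^\infty E[h-1-\omega;\,T>t]\,dt .$$
Consider a $t$ for which the integrand is positive. Put $P=\Pr(T>t)$ and $c=E[h\mid T>t]>1+\omega$, so that the integrand equals $P(c-1-\omega)$.

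On $\{T\le t\}$ we have $0\le h\le c$, and hence $e^{h/2}\le1+h(e^{c/2}-1)/c$. It follows that
$$E[e^{h/2};T\le t]\le1+\omega(e^{c/2}-1)/c-Pe^{c/2}.$$
By Jensen's inequality, $E[e^{h/2};T>t]\ge Pe^{c/2}$. The tail probability under the tilted law therefore satisfies
$$P^\circ(T>t)\ge\frac{P}{e^{-c/2}+\omega(1-e^{-c/2})/c}.$$
Put $y=c-\omega>1$ and $f(y)=y(y-1)e^{-y/2}$. The integrand is then at most
$$\Big\{\omega+\frac{e^{-\omega/2}f(y)-\omega(1+\omega)}{y+\omega}\Big\}P^\circ(T>t).$$

The maximum of $f$ is attained at $(5+\sqrt{17})/2$ and is less than $1.67$. Since $1.67e^{-0.35}<1.19=0.7\times1.7$, the braces are at most $\omega$ for every $\omega\ge0.7$.

For $\omega=0.3$, the braces are at most $0.55$ provided $f(y)/(y+1.86)\le0.25e^{0.15}$. The left side is log-concave on $(1,\infty)$. At $y=3.5$ it is less than $0.284$, and its logarithmic derivative lies in $(-0.001,0)$. It is therefore below $0.285<0.25e^{0.15}$ everywhere. Integrating over $t$ proves both claims. $\square$

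**Proof of Lemma 3.3.** Taking $f=1$ in (6.1) gives $\sum_jb_j^0=1$.

The map $\lambda\mapsto B_{[\lambda]}$ is concave and vanishes at $0$. For $\lambda_j\le\kappa$ this implies
$$\sum_kB_k\ \ge\ B_{[\kappa]}+B_{[\kappa-\lambda_j]}+B_j\ \ge\ 2B_{[\kappa]}.\tag{6.3}$$
Indeed, if $\lambda_1\le1/2$, the eigenvalues other than $\lambda_j$ are majorized by $(\frac12,\frac12-\lambda_j,0,\dots,0)$. If $\lambda_1>1/2$, then $B_1\ge B_{[\kappa]}$ and $\sum_{k\ne1,j}B_k\ge B_{[\kappa-\lambda_j]}$.

*The bounds on $\rho_j$.* By (6.3), we may apply (C) with the density proportional to $t^{-1/2}(1+\kappa t)^{-1}$. Under it, $\kappa t$ is the square of a standard Cauchy variable, $B_j$ has mean $\ell_j/(1+\ell_j)$ and $B_{[\kappa]}$ has mean $1/2$. Hence
$$b_j^0\le\frac{\ell_j}{1+\ell_j},\qquad\text{that is,}\qquad \rho_j\le\ell_j,\qquad\text{for all }j.$$
In particular $\vartheta=1$ if $\lambda_1\le1/2$.

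If $\lambda_1>1/2$ and $j\ge2$, then $B_j/B_{[\kappa]}$ is nondecreasing. Reweighting by $B_{[\kappa]}$ gives $b_j^0\le2\ell_jE^0B_{[\kappa]}/(1+\ell_j)$. Moreover, $E^0B_{[\kappa]}\le\sum_{k\ge2}b_k^0=g_1^0$. Thus $b_j^0\le\vartheta\ell_j/(1+\ell_j)$, and so $\rho_j\le\vartheta\ell_j$.

The bound $\rho_j\le\sqrt{\lambda_j/\varepsilon}$ is already proved if $\lambda_1\ge1/2$. Otherwise put $n=1/\lambda_1>2$ and note that $\sum_kB_k\ge nB_1$. Apply (C) with the density proportional to $t^{-1/2}(1+\lambda_1t)^{-n/2}$. Under it, $\varepsilon t$ has the law of $Z^2/V$, where $Z$ is standard normal and $V\sim\chi^2_{n-1}/(n-1)$ is independent of $Z$. The function $B_j$ is convex in $V$, and $V$ has the law of the conditional mean of $\chi_1^2$ given $\chi_1^2+\chi^2_{n-2}$, with independent summands. By Jensen's inequality, the mean of $B_j$ increases when $V$ is replaced by $\chi^2_1$. This is the Cauchy case with $\varepsilon$ in place of $\kappa$, which gives the bound.

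*The bound on $b_j^0$.* Let $\ell=\ell_j\le1$ and measure $t$ in units of $1/\kappa$. Put
$$N(t)=\{(1+\ell^2t)(1+(1-\ell^2)t)\}^{-1/2},\qquad L=\ell+\sqrt{1-\ell^2}\in[1,\sqrt2],\qquad \nu=(L^2-1)/2 .$$
Direct integration gives $\int_0^\infty B_jN\,dt/t=2\ell/L$.

By (6.3), we may compare with the density proportional to $t^{-1/2}(1+t)^{-1/2}N$, which is at most $N/t$. Since $N\ge(1+t)^{-1/2}(1+\nu^2t)^{-1}$, its total mass is at least $\pi/(1+\nu)$. Therefore
$$b_j^0\le\frac{2\ell(1+\nu)}{\pi L}=\frac{\ell}{\pi}\Big(L+\frac1L\Big)\le\frac{3\ell}{\pi\sqrt2}<0.7\,\ell .$$

It remains to prove $b_j^0\le1.4\,\ell g_1^0$ when $\lambda_1>1/2$. The ratio $b_j^0/g_1^0$ is the $E_1^0$-mean of the increasing function $B_j/(1-B_1)$. Apply (C) with the spectrum $(\lambda_1,\kappa-\lambda_j,\lambda_j)$, whose density is proportional to $\sqrt{B_1}\,N/t$. Substituting $y=\sqrt{B_1}$ in the denominator gives
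$$\frac{b_j^0}{g_1^0}\le\frac{\int_0^\infty B_j\sqrt{B_1}\,N\,dt/t}{2\int_0^1N\,dy}\le\frac{\ell}{\int_0^1N\,dy}.$$
As $\lambda_1\ge\kappa$, we have
$$N\ge\frac1{1+t/2}\ge\frac{1-y^2}{1-y^2/2}\ge(1-y^2)(1+y^2/2).$$
The last function has integral $11/15>1/1.4$ over $[0,1]$. $\square$

**Proof of Proposition 1.**

*Part (P1).* By (3.3), $m_j-1\le b_j/g_j<\rho_j$, where strictness holds because $\zeta\ne0$. Suppose that $m_j<1$, and apply Lemma 3.2 under $E_j$. We have $E_jh<r_j\le m_j$. Tilting by $e^{h/2}$ replaces each $\zeta_k$ by $(1-r_k)\zeta_k\ge0$, so $\lambda_jE_j^\circ t\le\rho_j$ by (C). Hence
$$1-m_j\le\max(0.7,m_j)\,\rho_j,\qquad\text{and}\qquad 1-m_j\le0.55\,\rho_j\ \text{ if }m_j\le0.3.\tag{6.4}$$
Thus $|m_j-1|<\rho_j$ in all cases, and Lemma 3.3 gives (P1).

*Part (P2).* The inequality $1-m_j\le m_j\rho_j$ is equivalent to $1-m_j\le b_j^0$. So (6.4) yields $1-m_j\le\max(0.7\rho_j,b_j^0)$.

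For the other side, let $j\ge2$. By (3.3), $m_1<1$ means that $\mathrm{Cov}(B_1,h)/b_1>g_1$. Since $B_j/B_1$ is nondecreasing, (C) gives $\mathrm{Cov}(B_j,h)/b_j\ge\mathrm{Cov}(B_1,h)/b_1$. Therefore
$$m_j-1\le\frac{b_j(g_j-g_1)}{g_j^2}\le b_j\le b_j^0 .$$
The middle inequality is equivalent to $b_jg_j\le g_1$, which holds because $b_j\le b_j^0\le g_1^0\le g_1$. Lemma 3.3 now gives (P2).

*Part (P3).* Put $\rho=\max(1,\rho_1)$, so that $\vartheta=2/(1+\rho)$. We must show that
$$(1-m_1)^2+2/(1+\rho)^2\le1.\tag{6.5}$$
This is clear if $m_1\ge0.3$. If $m_1<0.3$ and $\rho\le1.45$, then (6.4) bounds the left side by $0.3025\rho^2+2/(1+\rho)^2$. This function is convex and is less than $0.97$ at both $\rho=1$ and $\rho=1.45$.

For $\rho>1.45$ we shall prove
$$m_1\ge\min\{1/(1+3\rho),\ 0.185\}.\tag{6.6}$$
This implies (6.5). If $m_1\ge0.185$, use $0.815^2+2/2.45^2<1$. If $m_1\ge1/(1+3\rho)$, the claim reduces to $6\rho^3-5\rho^2-4\rho-1\ge0$, which holds for $\rho\ge1.45$.

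To prove (6.6), write $h=r_1\zeta_1B_1+\psi$ and $\delta=1-\zeta_1E_1B_1$. By (3.2), $r_1\delta=\gamma+E_1\psi$. Hence $0<\delta\le1$ and $E_1\psi\le r_1\le m_1$. Dropping the nonnegative term $E_1t\,E_1h$ from (3.3) gives
$$1-m_1\le\frac{E[B_1(h-1)]}{g_1}\le m_1(1-\delta)\frac{E[B_1^2]}{E[B_1(1-B_1)]}+\frac{E(\psi-1)_+}{g_1}.\tag{6.7}$$

The first ratio on the right is the mean of $\lambda_1t$ after reweighting by $B_1(1-B_1)$, so it is largest at $\zeta=0$. Let $B_\perp=\sum_{j\ge2}B_j$. At $\zeta=0$, formula (6.1) with $f=B_1$ gives the equality in
$$3E^0[B_1(1-B_1)]=E^0[B_1B_\perp]\ge E^0[B_1^2]\,g_1^0/b_1^0 .$$
The inequality is Chebyshev's, applied to $B_1$ and $B_\perp/B_1$ after reweighting by $B_1$. The first ratio is thus at most $3\rho$.

For the last term in (6.7), define
$$\phi(y)=\max\{0,\ 1-1/y,\ y-3\},\qquad G(y)=\frac12\int_0^\infty e^{-z/2}\phi(y+z)\,dz,$$
with $\phi(0)=0$. Both functions are nondecreasing and 1-Lipschitz. They satisfy
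$$G-2G'=\phi,\qquad G(y)\ge(y-1)_+,\qquad y\phi(y)\ge(y-1)_+ .$$
With $y_*=2+\sqrt3$,
$$G(0)=e^{-1/2}+\sqrt3\,e^{-y_*/2}-\frac12\int_1^{y_*}\frac{e^{-y/2}}{y}\,dy=0.624\ldots<0.63 .$$
Since $t\psi'=\sum_{j\ge2}r_j\zeta_jB_j(1-B_j)\ge(1-B_2)\psi$, we have pointwise
$$(\psi-1)_+\le\phi(\psi)\,t\psi'+G(\psi)B_2 .$$
Since $r_j\le1$, we also have $D\ge B_1+\zeta_1B_1(1-B_1)+B_2+t\psi'$. Formula (6.1) with $f=G(\psi)$ therefore yields
$$E(\psi-1)_+\le g_1E_1[G(\psi)(1-\zeta_1B_1)]\le g_1\delta\,E_1G(\psi)\le g_1\delta\,(0.63+m_1),$$
where the middle step is Chebyshev's inequality.

Substituting both bounds into (6.7) gives
$$(1-\delta)\{1-(1+3\rho)m_1\}+\delta\,\{0.37-2m_1\}\le0 .$$
At least one of the two expressions in braces is nonpositive, which is (6.6). $\square$

**Proof of Theorem 4.1.** Under (2.2) we have $v=\sigma$ and $\sum_j\lambda_je_j(k)^2=\sigma_k^2$. In particular $\sigma_k\ge\sqrt{\lambda_1}\,e_1(k)\ge0$, and so
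$$c_1=\sum_k\sigma_ke_1(k)\ge\sqrt{\lambda_1},\qquad\sum_{j\ge2}c_j^2\le\varepsilon .$$
By (3.2), $q_k'/s=\sigma_k+\sum_j(m_j-1)c_je_j(k)$. The term $j=1$ is nonnegative if $m_1\ge1$. The Cauchy–Schwarz inequality then gives
$$q_k'\ge s\sigma_k\big(1-\sqrt\Theta\big),\qquad \Theta=\frac{c_1^2(1-m_1)_+^2}{\lambda_1}+\sum_{j\ge2}\frac{c_j^2(m_j-1)^2}{\lambda_j}.$$
It suffices to show that $\Theta<1$.

If $m_1\ge1$, this follows from (P1) and $\sum_{j\ge2}c_j^2\le\varepsilon$. If $m_1<1$ and $\lambda_1\le1/2$, then (P2) applies to every $j$ and gives $\Theta\le0.98$.

If $m_1<1$ and $\lambda_1>1/2$, then (P2) and (P3) give
$$\Theta\le\frac{c_1^2}{\lambda_1}\Big(1-\frac{\vartheta^2}2\Big)+\frac{1-c_1^2}{\varepsilon}\,0.49\,\vartheta^2 .$$
The right side is affine in $c_1^2\in[\lambda_1,1]$. At $c_1^2=\lambda_1$ it equals $1-0.01\vartheta^2<1$. At $c_1^2=1$ it is less than $1$ provided $\vartheta^2>2\varepsilon$. This is clear if $\vartheta=1$, since $\varepsilon<1/2$. Otherwise Lemma 3.3 gives
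$$\vartheta=\frac2{1+\rho_1}\ge\frac{2\sqrt\varepsilon}{\sqrt\varepsilon+\sqrt{\lambda_1}}>\sqrt{2\varepsilon}.$$
Thus $q_k'>0$ on $(0,1)$. Since $q_k$ is odd and continuous, it is strictly increasing on $(-1,1)$. $\square$

**Proof of Theorem 4.2.** Put $M=\Sigma^{-1}$ and $\Gamma=E(I+t\Sigma)^{-1}$. By (3.2), $m_j=\gamma/g_j+E[h(1-B_j)]/g_j^2$. In matrix form,
$$q'=s\big\{\gamma\,\Gamma^{-1}v+\Gamma^{-2}E[h\,(I+t\Sigma)^{-1}v]\big\}.$$
By (B1), $(M+tI)^{-1}\ge0$. Hence $(I+t\Sigma)^{-1}v=(M+tI)^{-1}Mv\ge0$.

The matrix $I-\Gamma=E[t(M+tI)^{-1}]$ is nonnegative and has eigenvalues $b_j\in(0,1)$. Its Neumann series shows that $\Gamma^{-1}\ge I$. Therefore $q'\ge s\gamma v$, and all entries of $v$ are positive. $\square$

**Proof of Theorem 4.3.** Formula (6.2) does not require unit trace. For a centered Gaussian law it gives
$$H(0)=a\sum_jg_j^0e_je_j^{\top},\qquad a\,q'(0)=v+\sum_j\rho_jc_je_j .\tag{6.8}$$
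By dominated convergence, the $\rho_j$ are continuous in the eigenvalues as long as $\lambda_2>0$, with $\rho_j=0$ when $\lambda_j=0$.

*Part 1.* Let $w$ have first entry $0$ and remaining entries $\pm(p-1)^{-1/2}$, with equally many of each sign. Let $z$ be the unit vector in the direction of $(p-1,-1,\dots,-1)$. Then $v,w,z$ are orthonormal. With $\theta=2(\log p)^2/\sqrt p$, set
$$e_1=v\cos\theta-w\sin\theta,\qquad e_2=\frac{v\sin\theta+w\cos\theta-z}{\sqrt2},\qquad \Sigma=p\,e_1e_1^{\top}+p^{-1/2}e_2e_2^{\top}.$$
All entries of $\Sigma$ equal $1+O(\theta)$. Writing $r=\lambda_2/\lambda_1=p^{-3/2}$, we have
$$b_2^0=g_1^0=\frac{\int_0^\infty t^{-1/2}(1+t)^{-3/2}(1+rt)^{-1/2}dt}{\int_0^\infty t^{-1/2}(1+t)^{-1/2}(1+rt)^{-1/2}dt}\sim\frac{2}{\log(1/r)} .$$
Thus $\rho_1=1/\rho_2\sim\frac34\log p$. At the first location, the right side of the second formula in (6.8), multiplied by $\sqrt p$, equals
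$$1+\rho_1\cos^2\theta+\tfrac12\rho_2\sin\theta\,\big(\sin\theta-\sqrt{p-1}\big)=\big(\tfrac34-\tfrac43+o(1)\big)\log p .$$
This is negative for large $p$. Adding a small enough multiple of $I$ makes $\Sigma$ positive definite and preserves the sign.

*Part 2.* Let $y=(1,1,-1)^{\top}$, $\Pi=yy^{\top}/3$ and $\Sigma_\eta=(1-\eta)yy^{\top}+\eta I$. By (6.8), the Jacobian at $0$ has the form $H_\eta=A_\eta\Pi+A_\eta'(I-\Pi)$. As $\eta\downarrow0$, the integral for $A_\eta=ag_1^0$ tends to a finite positive limit, while that for $A_\eta'=ag_2^0$ diverges. Hence $H_\eta^{-1}v$ tends to a positive multiple of $y$, whose third entry is negative.

*Part 3.* Take the mixture $(1-\xi)\mathcal N_3(0,\Sigma_*)+\xi\,\mathcal N_3(0,\Sigma_\eta)$, where $\Sigma_*=(I+\mathbf 1_3\mathbf 1_3^{\top})/2$. Its marginals are standard normal, and its correlations are at least $(1-3\xi)/2>0$. By symmetry $q(0)=0$.

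The Jacobian at $0$ is $(1-\xi)H_*+\xi H_\eta$, where $H_*$ is a fixed positive definite matrix. Block inversion with respect to $\Pi$ and $I-\Pi$ shows that its inverse tends to a positive multiple of $\Pi$ as $\eta\downarrow0$. Again $q_3'(0)<0$ for small $\eta$. $\square$
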